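\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{problem}[lemma]{Problem}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\Opt}{\mathcal{O}}

\title{Cyber attacks with a fixed number of penetration costs:\\
the maximum-weight, rooted-subtree problem\\
below the dynamic-programming bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the layered-security model of Agnarsson, Greenlaw, and Kantabutra, an
optimal attack is a rooted subtree of maximum prize within a budget. They
solved this problem in $O(m^{2d}n)$ time when the $n$ edges have a fixed
number $d$ of distinct positive costs; here $m\le n$ bounds the size of an
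affordable subtree. Classical tree-knapsack techniques give $O(m^dn)$. We
show that this bound is optimal for dynamic programs that use only maxima and
sums, and we give three exact algorithms that beat it. First, for every tree
and arbitrary rational prizes, deterministic time
$O(m^dn(\log\log m)^5/(\log m)^{1/d})$ suffices. Second, for trees with a
fixed number $h$ of layers, deterministic time $O(m^{d-\delta}n)$ suffices,
where $\delta=(Cd)^{-h}$ and $C$ is an absolute constant. Third, for integer
prizes of absolute value at most $W$, a randomized algorithm takes time
$m^{d-\delta}n(\log nW)^{O(1)}$, for some constant $\delta>0$, if every
root-to-leaf path has a bounded number of branch vertices, or if the tree has
at most $n/m^{\Omega(1)}$ leaves. A polynomial saving on all trees remains
open for $d\ge2$.
\end{abstract}

{\bf Keywords:} layered security, weighted rooted trees, tree knapsack,
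dynamic programming, exchange arguments, $(\max,+)$-convolution.

\section{Introduction}
\label{sec:intro}

A system built on defense-in-depth places its assets behind nested barriers.
To assess such a system, its owner needs to know how much an intruder with
limited resources can take from it. Agnarsson, Greenlaw, and
Kantabutra~\cite{AGK} made this question precise. The barriers are the edges
of a rooted tree, the assets sit at the vertices, and an attack is a subtree
containing the root. Finding the best affordable attack is NP-hard.

A large system, however, may use only a few kinds of barriers. The most
general exact polynomial-time result of~\cite{AGK}, its Theorem~6.5, concerns
this case. With $d$ distinct penetration costs the problem is solved there in
$O(m^{2d}n)$ time, where $n$ is the number of edges and $m\le n$ bounds the
size of an affordable attack. The case $d=1$ is Theorem~4.2 of that paper.
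Our purpose is to improve Theorem~6.5.

The bound to beat is in fact smaller. The problem is also known as {\em tree
knapsack}, and the dynamic programs of Johnson and Niemi~\cite{JN} and of Cho
and Shaw~\cite{CS} update one table per vertex; see also Kumabe, Maehara, and
Sin'ya~\cite{KMS}. If the table is indexed by the number of edges of each
cost, they take $O(m^dn)$ time. We regard this bound as known, and for
$d\ge2$ we know of no better one, even for two layers. Two cases are better
understood. On a star the problem is fixed-parameter tractable in
$d$~\cite{EKMR}. For $d=1$ it is the tree sparsity problem, which is
equivalent to $(\max,+)$-convolution~\cite{CMWW}; Alman and Vassilevska
Williams~\cite{AV} recently solved it in truly subquadratic time for
polynomially bounded integer prizes. A small saving in the exponent of
convolution does not directly help when $d\ge2$, since merging two tables of
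size $m^d$ then still takes nearly $m^{2d}$ time.

Section~\ref{sec:model} recalls the model and the $O(m^dn)$ algorithm.
Section~\ref{sec:pure} proves that no recursion made of maxima and sums does
better. Section~\ref{sec:all} nevertheless improves the bound on every tree,
by a power of $\log m$. Section~\ref{sec:layers} lowers the exponent of $m$
below $d$ for every fixed number of layers; its Lemmas~\ref{lmm:net}
and~\ref{lmm:many} are the main new ingredient.
Section~\ref{sec:branching} extends the polynomial saving to deep trees with
limited branching, and Section~\ref{sec:summary} lists what remains open.
Table~\ref{tab:summary} collects the bounds.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|l||l|l|}
\hline
{\bf Trees} & {\bf Prizes} & {\bf Time} & {\bf Reference}\\
\hline
all & rational & $O(m^{2d}n)$ & \cite{AGK}\\
all & rational & $O(m^{d}n)$ & implicit in \cite{JN,CS}\\
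\hline
all & rational & $O(m^dn(\log\log m)^5/(\log m)^{1/d})$ & Theorem~\ref{thm:all}\\
$h$ layers & rational & $O(m^{d-\delta}n)$, $\delta=(Cd)^{-h}$ & Theorem~\ref{thm:layers}\\
limited branching & integer & $m^{d-\Omega(1)}n(\log nW)^{O(1)}$ & Theorem~\ref{thm:branching}\\
\hline
\end{tabular}
\caption{Exact algorithms for $d$ distinct positive costs, with $d$ and $h$
fixed. The last algorithm is randomized, and $W$ bounds the absolute values of
its prizes. The others are deterministic.}
\label{tab:summary}
\end{table}

\section{The Model and Its Dynamic Program}
\label{sec:model}

\subsection{Basic Setup}

Let $T$ be a tree with root $r$ and $n$ further vertices, and let $T(v)$
consist of $v$ and its descendants. Each $v\ne r$ has a rational {\em prize}
$p(v)$ of either sign, and a positive rational {\em penetration cost} $c(v)$,
the cost of the edge to its parent. We may take $p(r)=0$. An {\em attack} is a
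subtree containing $r$. It is {\em valid} if its total cost is at most the
budget $B$.

\begin{problem}[\cite{AGK}]
{\sc GOAS-OP} asks for the maximum total prize of a valid attack.
{\sc GOAS-DP} asks whether this maximum reaches a given threshold $G$.
\end{problem}

Suppose that the costs take the values $c_1,\dots,c_d$, and that $c_i$ occurs
$n_i$ times. As in~\cite{AGK}, put $B'=B+\sum_ic_i$ and
\[
m=\sum_{i=1}^d\min(\lceil B'/c_i\rceil,n_i)\le n .
\]
Throughout, $d$ is fixed, and multiplicative constants may depend on it and on
any other parameter declared fixed. As in~\cite{AGK}, an arithmetic operation
or comparison on prizes or costs is one step. All other work is done on a RAM
with words of $O(\log n)$ bits. We write $\log x$ for $\max(1,\log_2x)$.

\subsection{Forests as Operators on Tables}

For a set $A$ of non-root vertices, let $p(A)$ be its total prize. Let
$k(A)\in\mathbb Z^d$ be its {\em count vector}, whose $i$th coordinate is the
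number of vertices of cost $c_i$ in $A$. Vectors are compared coordinatewise.
A {\em table} is a nondecreasing function
$F:\{0,\dots,m\}^d\to\mathbb Q$. It has $N=(m+1)^d$ entries, and we call
$O(N)$ time a {\em pass}.

A set of vertices of a rooted forest $U$ is {\em closed} if it contains the
parent in $U$ of each of its members that has one. Define
\[
(\Phi_UF)(z)=\max\{F(z-k(A))+p(A): A\text{ closed in }U,\ k(A)\le z\}.
\]
The empty set is closed, and $\Phi_UF$ is again a table. Since the costs are
positive, the answer to {\sc GOAS-OP} is the maximum of $(\Phi_{T-r}0)(z)$ over
all $z$ with $\sum_ic_iz_i\le B$.

For a disjoint union of forests we have
\begin{equation}
\label{eqn:union}
\Phi_{U\cup U'}F=\Phi_U\Phi_{U'}F.
\end{equation}
Next, let $U$ consist of a downward path $P$ and a forest $U'$ attached to the
last vertex of $P$. A closed set either lies in $P$ or contains $P$, so
\begin{equation}
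\label{eqn:path}
\Phi_UF=\max(\Phi_PF,\ \sh_P\Phi_{U'}F).
\end{equation}
Here $(\sh_PF)(z)=F(z-k(P))+p(P)$, and the term is omitted unless
$z\ge k(P)$. If $P$ is one vertex, then $\Phi_PF$ takes one pass. These two
identities therefore give the classical algorithm, in the recursive form
of~\cite{KMS}.

\begin{observation}
\label{obs:basic}
A forest on $u$ vertices can be applied to a table in $O(u)$ passes. Hence
{\sc GOAS-OP} can be solved in $O(m^dn)$ time.
\end{observation}

We will handle small forests as single objects. Given an integer $t\ge1$, call
a forest {\em small} if it has at most $2t$ vertices, and put
\[
\Opt=\{0,\dots,2t\}^d,\qquad D=|\Opt|=(2t+1)^d .
\]
The elements of $\Opt$ are called {\em options}. The {\em profile} of a small
forest $U$ is $g(o)=\max\{p(A):A\text{ closed in }U,\ k(A)\le o\}$ for
$o\in\Opt$. The algorithm above computes it in $O(tD)$ time. As tables are
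nondecreasing,
\begin{equation}
\label{eqn:profile}
(\Phi_UF)(z)=\max\{F(z-o)+g(o):o\in\Opt,\ o\le z\}.
\end{equation}
If every component of a forest on $u$ vertices has at most $t$ vertices, then
greedy packing splits the forest into at most $u/t+1$ small forests.

\section{Complexity of Pure Dynamic Programs}
\label{sec:pure}

In this section we show that Observation~\ref{obs:basic} cannot be improved
by rearranging the recursion. A {\em pure dynamic program} for given $T,c,B$
is a circuit of binary $\max$ and $+$ gates, with the prizes and $0$ as
inputs, that outputs the optimum for all nonnegative prizes. The algorithm of
Observation~\ref{obs:basic} is of this kind. The argument follows the
monotone-circuit method of Schnorr~\cite{Schnorr} and of Jerrum and
Snir~\cite{JS}.

Let $w_j=(1,j,\dots,j^{d-1})$ for $1\le j\le2d+1$. Any $d$ of these vectors
are linearly independent. Attach $2d+1$ paths, called {\em legs}, to $r$. Leg
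$j$ consists of $s$ consecutive blocks, each with count vector $w_j$. Thus
$n=\Theta(s)$. There are $(s+1)^{2d+1}$ attacks made of whole blocks, and they
have $O(s^d)$ count vectors. Let $k^*$ be the most frequent one, and let
$\mathcal A$ be the set of incidence vectors of the whole-block attacks with
count vector $k^*$. Then $|\mathcal A|=\Omega(n^{d+1})$, and two distinct
members of $\mathcal A$ differ on at least $d+1$ legs. Put
$c_i=(n+1)^{i-1}$ and $B=\sum_ic_ik^*_i$, so that an attack costs exactly $B$
if and only if its count vector is $k^*$.

\begin{theorem}
\label{thm:pure}
For every fixed $d$, each pure dynamic program for these instances has
$\Omega(n^{d+1})$ gates, and hence $\Omega(m^dn)$ gates.
\end{theorem}

\begin{proof}
Let $p^*(v)$ be $c(v)$, increased by the cost of the whole block if $v$ ends a
block. Then $p^*$ is positive, and a valid attack has $p^*$-prize at most
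$2B$, with equality exactly on $\mathcal A$.

Expanding a gate $e$ expresses its value as the maximum of
$\langle x,p\rangle$ over a finite set of integer vectors $x$. Let $X_e$
consist of those that maximize $\langle x,p^*\rangle$. At a $+$ gate, $X_e$ is
the sumset of the two input sets. At a $\max$ gate it is one of them or their
union. Correctness near $p^*$ shows that the set at the output gate has the
same convex hull as $\mathcal A$. Since $\mathcal A$ consists of
$0/1$-vectors, the two sets are equal.

Given $a\in\mathcal A$, walk backwards from the output. Maintain a gate $e$
with $|X_e|\ge2$ and a decomposition $a=x+y$ with $x\in X_e$ and
$X_e+y\subseteq\mathcal A$. At a $+$ gate, move to an input whose set has at
least two elements, and transfer the other summand of $x$ to $y$. At a $\max$
gate, choose an input $e'$ with $x\in X_{e'}\subseteq X_e$. If
$X_{e'}=\{x\}$, stop and charge $a$ to the wire from $e'$ to $e$; otherwise
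move to $e'$. The inputs of the circuit have singleton sets, so every $a$ is
charged.

Suppose that distinct vectors $x+y$ and $x+y'$ are charged to one wire, and
take $x'\in X_e\setminus\{x\}$. All of $x+y$, $x'+y$, $x+y'$, $x'+y'$ lie in
$\mathcal A$. Each of $x-x'$ and $y-y'$ is thus nonzero on at least $d+1$
legs, and so both are nonzero on some common leg. On that leg the four vectors
are incidence vectors of initial segments, and
\[
(x+y)+(x'+y')=(x'+y)+(x+y').
\]
The sum of two such incidence vectors determines the unordered pair. Hence
$x+y$ equals $x'+y$ or $x+y'$ on that leg, a contradiction. There are
therefore at least $|\mathcal A|$ wires.
\end{proof}

{\sc Remark:} Comparing with Observation~\ref{obs:basic} shows that
$m=\Theta(n)$ on these instances.

\section{Cyber Attacks on Arbitrary Trees}
\label{sec:all}

In this section we go below $m^dn$ with no assumption on the tree or the
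prizes. We cut the tree into small forests and apply each of them by means of
a precomputed decision tree. The idea of turning shallow decision trees for
tiny inputs into an algorithm is due to Fredman~\cite{Fredman}.

\begin{lemma}
\label{lmm:cut}
For $1\le t\le n$, the table $\Phi_{T-r}F$ can be computed by $O(n/t)$
applications of small forests, $O(n/t)$ passes, and $O(n)$ further steps.
\end{lemma}

\begin{proof}
Call $v$ {\em heavy} if $|T(v)|>t$. The heavy vertices form a subtree
containing $r$, with $O(n/t)$ leaves. For heavy $v$, let $L(v)$ be the union
of the trees $T(u)$ over the children $u$ of $v$ that are not heavy. The
{\em mass} of $v$ is $1+|L(v)|$, and the masses sum to $n+1$. Call a heavy
vertex {\em special} if it is $r$, or has mass above $t$, or does not have
exactly one heavy child. There are $O(n/t)$ special vertices. The remaining
heavy vertices form $O(n/t)$ downward paths, which we cut greedily into
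$O(n/t)$ segments of mass at most $2t$.

At a special vertex $v$, split $L(v)$ into at most $|L(v)|/t+1$ small forests
and use (\ref{eqn:union}) and (\ref{eqn:path}), with one recursive call for
each heavy child. For a segment $P$, let $v$ be its first vertex and $u$ the
heavy child of its last vertex. Let $L=\bigcup_{w\in P}L(w)$, and let $U$ be
the tree induced by $P$ and $L$. Both $L$ and $U$ are small. A closed set of
$T(v)$ that does not lie in $U$ contains $P$, so
\[
\Phi_{T(v)}F=\max(\Phi_UF,\ \sh_P\Phi_L\Phi_{T(u)}F).
\]
Each special vertex and each segment is visited once, which gives the bound.
\end{proof}

We use the following result of Kane, Lovett, and
Moran~\cite[Corollary 1.9]{KLM}. For each
$\mathcal H\subseteq\{-1,0,1\}^\nu$ there is a decision tree of depth
$O(\nu\log\nu\log|\mathcal H|)$ that, on input $\xi\in\mathbb R^\nu$,
determines the signs of $\langle f,\xi\rangle$ for all $f\in\mathcal H$. Each
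query asks for the sign of $\langle f,\xi\rangle$ or of
$\langle f-f',\xi\rangle$, with $f,f'\in\mathcal H$.

\begin{lemma}
\label{lmm:decision}
Let $2t\le m$. After $2^{O(D\log^3D)}$ preprocessing time, any small forest can
be applied to any table in $O(N\log^2D+tD)$ time.
\end{lemma}

\begin{proof}
Cover the domain by $O(N/D)$ disjoint cubes of $D$ points each. Outside the
domain, give $F$ a value less than $\min F+\min g-\max g$. The condition
$o\le z$ in (\ref{eqn:profile}) can then be dropped. The outputs in one cube
depend on at most $2^dD$ values of $F$ and on the $D$ values of $g$. Regard
these as $\nu=O(D)$ variables. A maximizing option for every $z$ in the cube
is determined by the signs of the at most $D^3$ forms
\[
F(z-o)+g(o)-F(z-o')-g(o'),\qquad o\ne o' .
\]
This system of forms is the same for all cubes and all small forests. It has a
decision tree of depth $q=O(D\log^2D)$, and each query has at most eight
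terms.

To construct such a tree, list all sequences of at most $q$ queries with
answers. There are $D^{O(q)}$ of them. Linear programming decides, in time
polynomial in $D$, whether a sequence is inconsistent or determines all the
signs; call it {\em final} in either case. Working from longer sequences to
shorter ones, mark a sequence if it is final, or if for some query all three
of its extensions are marked. The empty sequence gets marked, and the marks
give the tree. At each consistent leaf we store the $D$ maximizing options.
Once the profile is known, each cube takes $O(q+D)$ time.
\end{proof}

Choose the largest $t$ with $D\le\theta\log m/(\log\log m)^3$, where the
constant $\theta>0$ is so small that the preprocessing takes $O(\sqrt m)$
time. If there is no such $t\ge1$, then $m$ is bounded and
Observation~\ref{obs:basic} suffices. Otherwise
$t=\Theta((\log m)^{1/d}/(\log\log m)^{3/d})$, and the two lemmas give a total
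time of $O((n/t)N\log^2D)$. Since $2+3/d\le5$, we have proved the following.

\begin{theorem}
\label{thm:all}
Fix $d\ge1$. On every tree with at most $d$ distinct positive costs and
arbitrary rational prizes, {\sc GOAS-OP} can be solved deterministically in
time
\[
O\!\left(m^dn\,\frac{(\log\log m)^5}{(\log m)^{1/d}}\right).
\]
\end{theorem}

\section{Cyber Attacks with a Fixed Number of Layers}
\label{sec:layers}

In this section we obtain a polynomial saving when $T$ has at most $h$
{\em layers}, that is, at most $h$ edges on each root-to-leaf path. A large
tree with few layers has many subtrees side by side, and by (\ref{eqn:union})
we may apply them in any order. We show that once a few well-chosen ones have
been applied, the choices recorded in a table entry determine nearly all of
its later choices.

Exchange arguments are a standard means of restricting knapsack solutions; see
Eisenbrand and Weismantel~\cite{EW} and, for multiple-choice knapsack,
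Pawlewicz~\cite{Paw}. There they keep the search close to one reference
solution. Here the input table is arbitrary and all its entries must be served
at once. Our initial set plays the role of an $\varepsilon$-net in the sense
of Haussler and Welzl~\cite{HW}.

\subsection{Many Small Forests}

Let $M=2D^6$, and let $g_1,\dots,g_M$ be the profiles of disjoint small
forests, some of which may be empty. In this subsection the constant in an
exponent $O(d)$ is absolute.

An {\em assignment} on $R\subseteq\{1,\dots,M\}$ is a map $a:R\to\Opt$. Its
{\em sum} is the vector $|a|=\sum_{i\in R}a(i)$. To break ties, number the
pairs $(i,o)$ by distinct integers $\iota(i,o)\in\{1,\dots,MD\}$ and put
\[
\hat g_i(o)=\bigl(g_i(o),2^{\iota(i,o)}\bigr),\qquad
\Delta_i(o,o')=\hat g_i(o)-\hat g_i(o').
\]
Such pairs are added coordinatewise and compared lexicographically. Among the
assignments on $R$ with a given attainable sum, exactly one maximizes
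$\hat g(a)=\sum_i\hat g_i(a(i))$. We call it {\em canonical}. A restriction of
a canonical assignment is canonical, since otherwise we could replace it by a
better one with the same sum. For each $R$ there are at most
$(2tM+1)^d=D^{O(d)}$ canonical assignments. The usual dynamic program over
sums finds them all in $D^{O(d)}$ time, including the work on the long
tie-breaking integers.

\begin{definition}
Let $a$ be canonical on $R$, and let $j\notin R$. The pair $(j,o)$ is
{\em open} under $a$ if
\[
\Delta_j(o,a(i))>\Delta_i(o,a(i))\quad\text{for all $i\in R$ with $a(i)\ne o$.}
\]
The index $j$ is {\em undecided} under $a$ if it lies in at least two open
pairs.
\end{definition}

\begin{observation}
\label{obs:open}
(i) If extending $a$ by $j\mapsto o$ gives a canonical assignment, then
$(j,o)$ is open under $a$. (ii) A pair that is open under a canonical
assignment is open under all its restrictions.
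\end{observation}

Indeed, swapping the options of $i$ and $j$ preserves the sum and changes
$\hat g$ by $\Delta_i(o,a(i))-\Delta_j(o,a(i))$. This change must be negative,
which gives (i). Part (ii) is immediate from the definition.

\begin{lemma}
\label{lmm:net}
In $D^{O(d)}$ time one can find a set $R_0$ of $O(D^5\log M)$ indices such
that every canonical assignment on $R_0$ leaves at most $M/D$ indices
undecided.
\end{lemma}

\begin{proof}
Call a canonical assignment {\em bad} if it leaves more than $M/D=2D^5$
indices undecided. Start with $R=\emptyset$, and perform the following round
as long as there is a bad assignment on $R$.

Consider each bad $a$ separately. For every ordered pair of distinct options
$(o,o')$, take the undecided $j$ for which $(j,o)$ is open, and mark the $D^3$
of them with the smallest $\Delta_j(o,o')$. If there are fewer, mark them all.
At most $D^5$ indices are marked. So the set $Z_a$ of unmarked undecided
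indices has more than $D^5=M/(2D)$ elements. In any family of these sets, some
index lies in at least a $1/(2D)$ fraction of the members. As there are
$D^{O(d)}$ sets, the greedy algorithm finds a set $R'$ of $O(D\log M)$ indices
that meets every $Z_a$. Replace $R$ by $R\cup R'$.

Let $a'$ be a bad assignment after the round, and let $a$ be its restriction
to the old $R$. By Observation~\ref{obs:open}(ii), $a$ is bad. Choose
$j\in R'\cap Z_a$ and put $o'=a'(j)$. Since $j$ is undecided under $a$, some
pair $(j,o)$ with $o\ne o'$ is open under $a$. Since $j$ is unmarked, exactly
$D^3$ indices $j'$ were marked for $(o,o')$, and each satisfies
$\Delta_{j'}(o,o')\le\Delta_j(o,o')$. The pairs $(j',o)$ are open under $a$.
None is open under $a'$: either $j'$ has been assigned, or the defining
inequality fails against the assigned index $j$. Thus $a'$ has at least $D^3$
fewer open pairs than $a$.

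By induction, a bad assignment after $e$ rounds has at most $MD-eD^3$ open
pairs. Hence there are at most $2D^4$ rounds. Each takes $D^{O(d)}$ time and
adds $O(D\log M)$ indices.
\end{proof}

\begin{lemma}
\label{lmm:many}
The union of $M$ disjoint small forests can be applied to a table
deterministically in $O((N+D^{O(d)})M\log M)$ time.
\end{lemma}

\begin{proof}
We process the indices one at a time. Let $R$ be the set processed so far. A
{\em candidate} for an entry $z$ is a pair $(x,a)$, where $x\ge0$, $a$ is an
assignment on $R$, and $x+|a|=z$. Its {\em value} is
$F(x)+\sum_{i\in R}g_i(a(i))$. By (\ref{eqn:union}) and (\ref{eqn:profile}),
we want the largest value for each $z$ when all indices are processed.

Order the candidates for $z$ first by value, then lexicographically by $x$,
and last by the second coordinate of $\hat g(a)$. This order is total, and it
is preserved when two candidates are extended by the same choice
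$j\mapsto o$. For fixed $x$ it agrees with the order by $\hat g(a)$, so the
best candidate has a canonical assignment. At $z$ we store only the value of
the best candidate and the vector $|a|$, which identifies both $x$ and $a$.
Before each step we tabulate the open pairs of all canonical assignments on
$R$, indexed by their sums, in $D^{O(d)}$ time.

To process $j$, extend the candidate stored at each $z$ by every $o$ for which
$(j,o)$ is open under its assignment. Offer the result to $z+o$, if that entry
exists. Each entry of the new table keeps the best offer according to value
and then $x$.

To see that this is correct, let $(x,a')$ be the best candidate for $z'$ on
$R\cup\{j\}$. Since extension preserves the order, its restriction to $R$ is
the best candidate for $z'-a'(j)$. By Observation~\ref{obs:open}(i), $(x,a')$
is offered. Every offer is a candidate, so the winning offer has the same
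value and the same $x$ as $(x,a')$. Hence the stored data are right.

Let $N_j$ be the number of entries whose stored assignment leaves $j$
undecided. Every other entry makes at most one offer, so the offers take
$O(N+DN_j)$ time. We first process the set $R_0$ of Lemma~\ref{lmm:net}, at a
total cost of $O(DN|R_0|)=O(NM\log M)$. From then on, by
Observation~\ref{obs:open}(ii), every stored assignment leaves at most $M/D$
indices undecided. If $e$ indices remain, one of them therefore has
$N_j\le NM/(De)$, and we process it next. We find it in $O(N)+D^{O(d)}$ time
by counting how often each vector $|a|$ is stored. The offers in this second
phase take
\[
\sum_{e=1}^{M}O(N+NM/e)=O(NM\log M)
\]
time, and the lemma follows.
\end{proof}

\subsection{Induction on the Layers}

\begin{definition}
Let $0<\delta\le1/2$. A class of forests is {\em $\delta$-fast} if each member
on $u\ge1$ vertices can be applied to any table in $O(u/\min(u,m)^\delta)$
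passes.
\end{definition}

The function $u/\min(u,m)^\delta$ is at least $1$ and is nondecreasing in $u$.

\begin{lemma}
\label{lmm:union}
There is an absolute constant $C_0$ with the following property. If a class of
trees is $\delta$-fast, then the class of forests with all components in it is
$\delta/(C_0d)$-fast.
\end{lemma}

\begin{proof}
For a forest on $u$ vertices take $t=\lfloor\min(u,m)^{1/(C_0d)}\rfloor$.
Since $D\le(3t)^d$, a large enough $C_0\ge7$ ensures that the term $D^{O(d)}$
in Lemma~\ref{lmm:many} is $O(N)$, and that $Mt=O(t^{7d})=O(u)$.

Apply the components with more than $t$ vertices one after another. As
$t\le m$, they take $O(u/t^\delta)$ passes in all. Pack the other components
into at most $u/t+1$ small forests. Apply these in groups of $M$ by
Lemma~\ref{lmm:many}, filling the last group with empty forests. The number of
passes for this is
\[
O((u/t+M)\log M)=O((u/t)\log t)=O(u/t^\delta).\qedhere
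\]
\end{proof}

Single vertices form a $1/2$-fast class. By (\ref{eqn:path}), placing a root
above a forest adds $O(1)$ passes, and so preserves $\delta$-fastness. Using
Lemma~\ref{lmm:union} once per layer, the forests with at most $h$ vertices on
each downward path are $\frac12(C_0d)^{-h}$-fast. The forest $T-r$ is one of
them, and it has $n\ge m$ vertices. With $C=2C_0$ we obtain the following.

\begin{theorem}
\label{thm:layers}
There is an absolute constant $C$ such that the following holds for all fixed
$d,h\ge1$. On trees with at most $h$ layers, at most $d$ distinct positive
costs, and arbitrary rational prizes, {\sc GOAS-OP} can be solved
deterministically in $O(m^{d-\delta}n)$ time, where $\delta=(Cd)^{-h}$.
\end{theorem}

{\sc Remark:} The algorithm only adds, subtracts, and compares prizes. It is
not a pure dynamic program, because the outcomes of comparisons determine which
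sums it forms.

\section{Cyber Attacks with Limited Branching}
\label{sec:branching}

In this section we allow long chains of nested barriers, such as the legs in
Section~\ref{sec:pure}. The prizes are now integers of absolute value at most
$W$, where $W\ge2$, and we put $\Lambda=\log(nW)$. All tables that arise have
integer entries of absolute value at most $nW$.

\subsection{Selected Entries of Convolutions}

The approach of hashing the weights and then computing only selected entries
of a product is that of Alman and Vassilevska Williams~\cite{AV}. Chan,
Itakura, Ma, and Yu~\cite{CIMY} developed it for convolutions, including
unbalanced ones, and the non-rigidity of Fourier matrices is applied to sparse
convolutions in~\cite{Ham}. We claim no novelty for this approach, but we
prove the form that we need from two older results.

\begin{itemize}
\item[(a)] (Dvir and Liu~\cite{DL}.) For all $\beta,\rho>0$ and all large
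enough $Q$, the $Q\times Q$ Fourier matrix $\mathcal F_Q$ is the sum of a
complex matrix of rank at most $\rho Q$ and a matrix with at most $Q^\beta$
nonzero entries in each row and column.
\item[(b)] (Lotti and Romani~\cite{LR}.) For each $\tau>0$ there is an integer
$\lambda$ such that an $R\times R$ matrix can be multiplied by an
$R\times R^\lambda$ matrix in $O(R^{1+\lambda+\tau})$ operations, by recursive
use of a fixed bilinear algorithm.
\end{itemize}

\begin{lemma}
\label{lmm:selected}
For each $0<\varepsilon<1$ there are $\gamma,\kappa>0$ with the following
property. Let $\psi$ be the indicator function of a subset of
$\{0,\dots,K-1\}$. Given $J$ pairs $(A,Z)$ of subsets of $\{0,\dots,K-1\}$,
each subset of size at most $b$, the numbers $\sum_{x\in A}\psi(z-x)$ for all
pairs and all $z\in Z$ can be computed in time
\[
O\bigl((J+K^\kappa)(bK^\varepsilon+K^{1-\gamma})(\log K)^{O(1)}\bigr).
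\]
\end{lemma}

\begin{proof}
Put $\beta=\varepsilon/10$ and $\rho=8^{-1/\beta}$. Fix $Q=2q$ so large that
$q^\beta\ge2$ and (a) applies. Write $\mathcal F_Q=S+XY$, where $S$ is the
sparse part and $X$ has at most $\rho Q$ columns. With the zero pattern of $S$
fixed, this is a solvable polynomial system with algebraic coefficients. So we
may take all entries in a fixed number field.

Let $k$ be least with $q^k\ge K$. For $0\le x,z<K$, the difference $z-x$ is
determined by the differences modulo $Q$ of their base-$q$ digits. Hence
$(\psi(z-x))_{z,x}$ is a submatrix of a convolution matrix over
$\mathbb Z_Q^k$. Up to a permutation of the rows, that matrix is
$\mathcal F\Theta\mathcal F$, where $\mathcal F=\mathcal F_Q^{\otimes k}$ and
$\Theta$ is diagonal.

Put $e=\lceil\beta k\rceil$ and $s=2^kQ^{e+\beta k}=O(K^{5\beta})$. Expand
$(S+XY)^{\otimes k}$. The terms with fewer than $e$ factors $XY$ add up to a
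matrix $S'$ with at most $s$ nonzero entries in each row and column. Group the
other terms by the set $I$ of the first $e$ positions that carry $XY$. The sum
of a group is a tensor product with $XY$ on $I$, with $S$ on the other
positions before $\max I$, and with $\mathcal F_Q$ after $\max I$. It factors
as $X_IH_IY_I$. Here $X_I$ and $Y_I$ have $X$ and $Y$, respectively, on $I$
and identities elsewhere, and $H_I$ is square of order at most $\rho^eQ^k$.
Placing the at most $2^k$ groups side by side gives
\[
\mathcal F=S'+X'HY'.
\]
The rows of $X'$ and the columns of $Y'$ have at most $s$ nonzero entries.
With $\gamma=1/(2\log_2q)$, the order of $H$ is
\[
R\le2^k\rho^eQ^k\le(q/2)^k=O(K^{1-2\gamma}).
\]
Writing $H'=HY'\Theta X'H$, we have
\[
\mathcal F\Theta\mathcal F
=S'\Theta S'+(S'\Theta X')HY'+X'H(Y'\Theta S')+X'H'Y'.
\]
All these matrices are computed once, in $K^{O(1)}$ time.

For the incidence vector $f$ of a set $A$, the vectors $S'\Theta S'f$, $Y'f$,
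and $Y'\Theta S'f$ take $O(bs^2)=O(bK^\varepsilon)$ operations in sparse form.
We multiply by $H$ and $H'$ in batches of $R^\lambda$ vectors, using (b) with
$\tau=\gamma$. This takes $O(R^{1+\gamma})=O(K^{1-\gamma})$ operations per
vector. Each wanted coordinate of the final products with $X'$ and
$S'\Theta X'$ takes $O(s^2)$ operations. For large $\kappa$, the term
$K^\kappa$ pays for the preprocessing and for an incomplete batch. All numbers
lie in a fixed number field and have $O(\log K)$ bits, so the arithmetic is
exact at a polylogarithmic cost.
\end{proof}

\subsection{Long Paths}

\begin{lemma}
\label{lmm:path}
There are $\zeta,\eta\in(0,1/2]$, depending only on $d$, such that the
following holds for every integer $1\le\ell\le m^\zeta$. A downward path $P$
on at most $\ell$ vertices can be applied to a table in
$O(N\ell^{1-\eta}\Lambda^{O(1)})$ time, with error probability at most
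$n^{-2}$.
\end{lemma}

\begin{proof}
We may assume $\Lambda\le\ell$, since otherwise Observation~\ref{obs:basic}
suffices. The initial segments of $P$ have at most $\ell+1$ count vectors $y$,
which are distinct and lie in $\{0,\dots,\ell\}^d$. Let $g(y)$ be the
corresponding prize. Give $F$ the value $-3nW$ outside its domain. We then
want $\max_y(F(z-y)+g(y))$ for every entry $z$. After adding constants, the
values of $F$ and $g$ lie in $[0,2^L)$ with $L=O(\Lambda)$. Define
\[
\Gamma_i(z)=\max_y\bigl(\lfloor F(z-y)/2^i\rfloor+\lfloor g(y)/2^i\rfloor\bigr).
\]
Then $\Gamma_L=0$, the answer is $\Gamma_0$, and
$\Gamma_i(z)-2\Gamma_{i+1}(z)\in\{0,1,2\}$. Thus $\Gamma_i(z)$ is the largest
of three known values that is attained by some $y$. It suffices to perform
$3L$ tests of the following form: given $F'$, $g'$, and $\Gamma$, decide for
every $z$ whether $F'(z-y)+g'(y)=\Gamma(z)$ for some $y$.

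We test the equation modulo a prime $\pi$, chosen uniformly from the first
$2(\ell+1)(L+2)$ primes. A true equation is always detected. If $z$ has no
solution, then its at most $\ell+1$ differences are nonzero and less than
$2^{L+2}$ in absolute value. So $\pi$ divides one of them with probability at
most $1/2$. Taking $O(\Lambda)$ independent repetitions makes all $3LN$
answers correct with probability at least $1-n^{-2}$.

Cover the domain by $J=\Theta(N/\ell^d)$ cubes of $(\ell+1)^d$ points each. In
local coordinates, a cube has outputs $z\in\{\ell,\dots,2\ell\}^d$ and inputs
$x\in\{0,\dots,2\ell\}^d$. Encode a vector $x$ with an integer $w$ as
\[
[x,w]=\sum_{i=1}^dx_i(3\ell+1)^{i-1}+w(3\ell+1)^d .
\]
Let $\psi$ indicate the codes $[y,g'(y)\bmod\pi]$; it is the same for all
cubes. For each cube, let $A$ consist of the codes $[x,F'(x)\bmod\pi]$. Let
$Z$ consist of the codes $[z,w]$ and $[z,w+\pi]$, where
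$w=\Gamma(z)\bmod\pi$. Adding codes causes no carries. Hence the congruence at
$z$ is solvable exactly when one of its two sums in Lemma~\ref{lmm:selected}
is positive.

Since $\pi=O(\ell\Lambda^2)$, we can take
$K=\Theta(\ell^{d+1}\Lambda^2)=O(\ell^{d+3})$ and $b=O(\ell^d)$. Put
$\varepsilon=1/(2d+6)$, and choose $\zeta\le1/2$ with
$\zeta(d+3)\kappa\le1-\zeta$. Then $K^\kappa=O(J)$, and one repetition takes
$O(N(\ell^{1/2}+\ell^{1-\gamma})\Lambda^{O(1)})$ time. The lemma follows with
$\eta=\min(\gamma,1/2)$.
\end{proof}

A {\em branch vertex} has at least two children. The {\em branching height} of
a vertex $v$ is the largest number of branch vertices on a downward path
starting at $v$.

\begin{theorem}
\label{thm:branching}
Fix $d\ge1$, $h\ge0$, and $0<\alpha\le1$. There is $\delta>0$ such that the
following holds. Suppose that there are at most $d$ distinct positive costs,
that the prizes are integers of absolute value at most $W$, and that at most
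$n/m^\alpha$ branch vertices have branching height above $h$. Then a
randomized algorithm solves {\sc GOAS-OP} in
$O(m^{d-\delta}n(\log nW)^{O(1)})$ time with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
In this proof a pass may take $O(N\Lambda^{O(1)})$ time, which does not affect
the proof of Lemma~\ref{lmm:union}. We call Lemma~\ref{lmm:path} at most $n$
times, so all calls succeed with probability at least $1-1/n$.

Cut a path on $u$ vertices into $O(u/\ell)$ segments of at most
$\ell=\lfloor\min(u,m)^\zeta\rfloor$ vertices. By (\ref{eqn:path}) and
Lemma~\ref{lmm:path}, it can be applied in $O(u/\ell^\eta)$ passes. So paths
are $\zeta\eta$-fast. A tree whose root has branching height $i\ge1$ is a path
with a forest attached to its last vertex, and the roots of this forest have
branching height at most $i-1$. Induction on $i$, using (\ref{eqn:path}) and
Lemma~\ref{lmm:union}, now gives a $\delta'>0$ such that the forests whose
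roots have branching height at most $h$ are $\delta'$-fast. This class
contains all paths.

Let $e\le n/m^\alpha$ be the number of branch vertices of branching height
above $h$. The non-root vertices of branching height above $h$ split into at
most $e$ downward paths, each of which ends at such a branch vertex and
contains no other branch vertex. The remaining non-root vertices form at most
$e+1$ forests of the class above, each attached to $r$ or to the end of one of
these paths. By (\ref{eqn:union}) and (\ref{eqn:path}), we need to apply each
of these pieces once and make $O(e+1)$ further passes.

By considering whether $u\le m^{\alpha/2}$, we see that a piece on $u$
vertices takes $O(m^{\alpha/2}+u/m^{\alpha\delta'/2})$ passes. Since
$e+1\le2n/m^\alpha$, the total is $O(n/m^{\alpha\delta'/2})$ passes. We take
$\delta=\alpha\delta'/2$.
\end{proof}

{\sc Remarks:} (i) The hypothesis on the tree holds if each root-to-leaf path
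has at most $h$ branch vertices, whatever the number of layers. This includes
the trees of Theorem~\ref{thm:pure}. (ii) It also holds for every tree with at
most $n/m^\alpha$ leaves, since a tree has fewer branch vertices than leaves.

\begin{corollary}
Under the hypotheses of any of Theorems~\ref{thm:all}, \ref{thm:layers},
and~\ref{thm:branching}, the same bound holds for {\sc GOAS-DP}.
\end{corollary}

\section{Summary and Conclusions}
\label{sec:summary}

For a fixed number $d$ of penetration costs, pure dynamic programming takes
$\Theta(m^dn)$ steps in the worst case. The attack problem itself is easier.
A power of $\log m$ can be saved on every tree. A power of $m$ can be saved
when the number of layers is fixed and, for integer prizes and with
randomization, when the branching is limited. We have not obtained a
polynomial saving on all trees. The savings in the exponent are also small,
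and we do not suggest that the algorithms are practical. The following
questions remain.

\begin{enumerate}
\item For $d\ge2$, can {\sc GOAS-OP} be solved in $O(m^{d-\delta}n)$ time on
every tree? Complete binary trees are a natural first case.
\item Can the saving $(Cd)^{-h}$ in Theorem~\ref{thm:layers} be replaced by
one that decreases only polynomially in $h$?
\item Does Theorem~\ref{thm:branching} hold deterministically, and for
arbitrary rational prizes?
\end{enumerate}

\end{document}
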